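\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\dd}{\,\textnormal{d}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\MSE}{\textnormal{MSE}}
\newcommand{\lMSE}{\textnormal{lMSE}}
\newcommand{\Var}{\textnormal{Var}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Short Proof of the Corrected Local MSE Theorem for Dependent Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of the Corrected Local MSE Theorem}
\institute{}
\maketitle

\begin{abstract}
Concept drift in a single time series can be detected by fitting a model and
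checking whether the smoothed residuals still carry a signal. Hinder, Vaquet,
and Hammer support this method by a theorem stating that the resulting local
mean squared error (MSE) approximates the MSE of the noise-free signal. We show
that the theorem is false as stated, because one term is missing, and give a
short proof with this term restored. The proof consists of one counting
inequality and the Cauchy--Schwarz inequality. It needs neither fourth moments
nor independence. The original convergence claim holds exactly when the missing
term tends to zero, and in particular for Riemann integrable signals and models.
On a randomly shifted grid it holds for all bounded measurable ones.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Data that are collected over time often change their behavior, a phenomenon
known as \emph{concept drift}. For independent observations, drift can be
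defined as a change of the underlying distribution~\cite{HAH}. For dependent
observations, Hinder, Vaquet, and Hammer~\cite{HVH} distinguish two setups and
state a theorem for each. Many independent streams can be reduced to independent
observations by \emph{subsampling}. For a single stream, they ask whether its
path is \emph{consistent} with a model, and measure this by the \emph{local
MSE}, i.e., the mean square of the moving averages of the residuals. The theorem
on the local MSE~\cite[Theorem~2]{HVH} is the basis of their method and is our
main subject.

Related statistics are well known in regression. H\"ardle and Mammen~\cite{HM}
compare smoothed data with a smoothed parametric fit. Wang, Akritas, and Van
Keilegom~\cite{WAV} and Zambom and Akritas~\cite{ZA} compare the variation of
residuals between and within overlapping windows. These works aim at limit
distributions. The consistency of local averages is also
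classical~\cite{PC,Stone}. For the statement considered here, the only earlier
argument that we know is the one in~\cite{HVH}. It computes the mean of the
local MSE and then bounds its variance through the covariances of the squared
window means and a fourth moment expansion.

That statement cannot be proved as printed: both of its conclusions have
counterexamples, as the variation within the windows is left out. We restore
this term and prove the result under weaker assumptions. The proof is shorter
because the local MSE is a squared seminorm. Once the noise is small in this
seminorm on average, convergence follows from the Cauchy--Schwarz inequality,
and the entire variance computation can be dropped. The tools are standard, and
we use no result of the works cited above.

Section~\ref{sec:setup} describes the two setups and includes a short proof of
the subsampling theorem. Section~\ref{sec:main} contains the counterexample
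(Section~\ref{sec:counter}), the corrected theorem and its proof
(Section~\ref{sec:proof}), and further cases in which the original claims are
valid (Section~\ref{sec:recover}). We evaluate the missing term for square waves
in Section~\ref{sec:eval} and close with Section~\ref{sec:concl}.

\section{Problem Setup}
\label{sec:setup}

We first treat multiple streams and then turn to a single one. The two parts
can be read independently.

\subsection{Drift Processes and Multiple Streams}

\begin{definition}
Let $\T$ and $\X$ be measurable spaces, with $\X$ countably generated. A
\emph{drift process} $(\D_t,P_T)$ consists of a Markov kernel $\D_t$ from $\T$
to $\X$ and a probability measure $P_T$ on $\T$. It has \emph{drift} if
$E=\{(s,t)\mid \D_s\neq\D_t\}$ is not a $P_T^2$ null set. A \emph{measurable
process} on a probability space $(\Omega,\A,\P)$ is a jointly measurable map
$X_\bullet:\T\times\Omega\to\X$. As in~\cite{HVH}, we call it \emph{stationary}
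if the law of $X_t$ does not depend on $t$.
\end{definition}

The set $E$ is measurable, being the union of the sets
$\{(s,t)\mid\D_s(A)\neq\D_t(A)\}$ over all $A$ in a countable generating
algebra.

In subsampling, each stream is read once, at a time that is drawn independently
of the streams. Formally, the streams are defined on $\Omega$, the times
$T_1,T_2,\dots$ are the coordinates of $\T^\N$, and we use the measure
$Q=P_T^\N\times\P$.

\begin{theorem}[{cf.~\cite[Theorem~1]{HVH}}]
\label{thm:sampling}
Let $X^{(1)}_t,X^{(2)}_t,\dots$ be i.i.d.\ measurable processes, let $\D_t$ be
the law of $X^{(1)}_t$, and put $X_i=X^{(i)}_{T_i}$. Then the pairs $(T_i,X_i)$
are i.i.d., and $\D_t$ is a conditional law of $X_i$ given $T_i=t$. Moreover,
$(\D_t,P_T)$ has no drift if and only if $X^{(1)}_t$ is stationary on
$\T\setminus N$ for some $P_T$ null set $N$.
\end{theorem}

\begin{proof}
Each $X_i$ is a composition of measurable maps. By Fubini's theorem, $\D_t$ is a
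Markov kernel, and for measurable $W_i\subset\T$ and $A_i\subset\X$ we have
\begin{align*}
Q[T_i\in W_i,\,X_i\in A_i\ \forall i\le M]
&=\int_{W_1\times\dots\times W_M}
  \P[X^{(i)}_{t_i}\in A_i\ \forall i\le M]\dd P_T^M\\
&=\prod_{i=1}^M\int_{W_i}\D_t(A_i)\dd P_T(t).
\end{align*}
As rectangles determine the joint law, this is the first claim. If $E$ is null,
then by Fubini's theorem so is some section $N=\{t\mid\D_t\neq\D_s\}$, and
$\D_t$ is constant outside $N$. Conversely, if $\D_t$ is constant outside a null
set $N$, then $E$ lies in the null set $(N\times\T)\cup(\T\times N)$. \qed
\end{proof}

The equivalence goes back to~\cite[Theorem~1]{HAH}. The statement in~\cite{HVH}
has ``drift'' where its proof has ``no drift''. It also leaves implicit that the
times are independent of the streams. Such an assumption is needed: if $T$ is
uniform on $[0,1]$ and $X_t=\1[t=T]$, then $X_t=0$ almost surely for each $t$,
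but $X_T=1$.

\subsection{The Local MSE of a Single Stream}

From now on, $\T=[0,1]$ and we observe $X_t=f(t)+\eps_t$, where $f$ is a
real-valued signal and $\eps_t$ is centered noise. Given a model $\hat f$, we
call $g=f-\hat f$ the \emph{residual}. The sampling times are $t_l=l/n$ for
$l=0,\dots,n$. We identify a function $u$ on $\T$ with the vector of its samples
$u_l=u(t_l)$, and likewise write $\eps_l$ for the noise at time $t_l$.

\begin{definition}
Let $k=k(n)=2k_0+1<n$ be the window length and $I=\{k_0,\dots,n-k_0\}$ the set
of window centers. For $u,v\in\R^{n+1}$ and $i\in I$ put
\[
\bar u_i=\frac1k\sum_{j=-k_0}^{k_0}u_{i+j},\qquad
\langle u,v\rangle=\frac1{n-k}\sum_{i\in I}\bar u_i\bar v_i,\qquad
\|u\|=\sqrt{\langle u,u\rangle}.
\]
The \emph{$k$-local MSE}~\cite{HVH} is
$\lMSE_k=\|X-\hat f\|^2=\|g+\eps\|^2$.
\end{definition}

The form $\langle\cdot,\cdot\rangle$ is positive semidefinite, so the
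Cauchy--Schwarz and triangle inequalities hold.

Theorem~2 of~\cite{HVH} assumes that $f$ and $\hat f$ are measurable with
$|f|,|\hat f|<C$, and that the noise is pairwise independent with bounded second
and fourth moments. It claims that
\begin{equation}
\bigl|\E[\lMSE_k]-\MSE\bigr|\le
\max\left\{\frac{\sum_{l=1}^n\Var(\eps_l)}{k(n-k)},\frac{4C^2k}{n-k}\right\}
\tag{A}\label{eq:A}
\end{equation}
and, if $k\to\infty$ and $k/n\to0$, that
\begin{equation}
\lMSE_k-\MSE\to0\quad\text{in probability}. \tag{B}\label{eq:B}
\end{equation}
Here $\MSE$ is the mean square of $g$, for which no formula is given. We use the
normalization that results from the Jensen step of the original proof, and set
\[
\MSE_n=\frac1{n-k}\sum_{l=0}^n g_l^2,\qquad
\nu_n=\frac{\sum_{l=0}^n\Var(\eps_l)}{k(n-k)}.
\]
The sum in $\nu_n$ has to start at $l=0$, since the first window contains
$t_0$.\footnote{If $f=\hat f=0$ and only $\eps_0$ is nonzero, the left-hand side
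of~\eqref{eq:A} is $\Var(\eps_0)/(k^2(n-k))$, while the right-hand side tends to
$0$ with $C$.} One could also read $\MSE$ as the plain average of the $g_l^2$ or
as $\int_0^1g^2\dd t$. Our counterexamples have $|g|=1$ everywhere, so they
satisfy $\MSE\ge1$ under each reading.

\paragraph{Research questions}
We are led to two questions:
\begin{enumerate}
\item What does the local MSE estimate for an arbitrary bounded residual?
\item When are the claims \eqref{eq:A} and \eqref{eq:B} valid?
\end{enumerate}

\section{Convergence of the Local MSE}
\label{sec:main}

We start with an example that exposes the missing term. We then prove the
corrected theorem and derive the original claims from it under explicit
conditions.

\subsection{Local MSE is not MSE}
\label{sec:counter}

\begin{example}
\label{ex:alternating}
Let $g(p/q)=(-1)^p$ for integers $0\le p\le q$ with $q$ odd, and $g(t)=1$ for
all other $t$. This is well defined, because $pq'=p'q$ with $q,q'$ odd implies
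$p\equiv p'\pmod 2$. It is measurable, because $g=1$ outside a countable set.
Take $f=g/2$, $\hat f=-g/2$, $C=1$, and $\eps=0$. For odd $n$ we have
$g_l=(-1)^l$, hence $\bar g_i=\pm1/k$ and
\[
\lMSE_k=\frac{n-k+2}{k^2(n-k)}\le\frac3{k^2},
\qquad\text{whereas}\qquad\MSE\ge1 .
\]
Thus \eqref{eq:B} fails for every admissible sequence $k(n)$. For $n=101$ and
$k=3$, the left-hand side of~\eqref{eq:A} exceeds $0.88$ and the right-hand side
is $12/98<0.13$.
\end{example}

Smoothing removes fast oscillations of the residual along with the noise. The
proof in~\cite{HVH} applies Jensen's inequality
$(\bar g_i)^2\le\overline{(g^2)}_i$, but then accounts only for the terms that
are lost at the two ends of the interval. It omits the gap in Jensen's
inequality,
\[
R_n=\frac1{n-k}\sum_{i\in I}\Bigl(\overline{(g^2)}_i-(\bar g_i)^2\Bigr)\ge0 .
\]
The $i$-th summand is the variance of $g$ on the $i$-th window. Up to scaling,
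$R_n$ is therefore the within-group sum of squares of an analysis of variance,
as used in~\cite{WAV,ZA}.

\subsection{The Corrected Theorem}
\label{sec:proof}

\begin{theorem}
\label{thm:lmse}
Let $|f|,|\hat f|\le C$, and let the $\eps_t$ be centered and uncorrelated with
$\Var(\eps_t)\le V$.
\begin{enumerate}
\item For all odd $k<n$,
\[
\bigl|\E[\lMSE_k]-(\MSE_n-R_n)\bigr|
\le\max\left\{\nu_n,\frac{4C^2k}{n-k}\right\}.
\]
\item If $k\to\infty$ and $k/n\to0$, then
$\E\bigl|\lMSE_k-(\MSE_n-R_n)\bigr|\to0$. In particular, \eqref{eq:B} holds for
$\MSE_n$ if and only if $R_n\to0$.
\item If, in addition, $g$ is continuous almost everywhere (i.e., Riemann
integrable), then $R_n\to0$ and $\MSE_n\to\int_0^1g^2\dd t$. Hence \eqref{eq:B}
holds under each reading of $\MSE$.
\end{enumerate}
\end{theorem}

\begin{proof}
Each sampling time lies in at most $k$ windows. Thus
$\sum_{i\in I}\bar u_i=\sum_{l=0}^n w_lu_l$ with weights $w_l\in[0,1]$ whose sum
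is $|I|=(n+1)-(k-1)$. For $u\ge0$ this gives
\begin{equation}
0\le\sum_{l=0}^nu_l-\sum_{i\in I}\bar u_i\le(k-1)\max_lu_l .
\label{eq:count}
\end{equation}
We apply \eqref{eq:count} to $u_l=\Var(\eps_l)$, for which
$\E[(\bar\eps_i)^2]=\bar u_i/k$, and to $u_l=g_l^2$, for which
$\sum_i\bar u_i=(n-k)(\|g\|^2+R_n)$. With $G=\sup|g|\le2C$ we obtain
\begin{equation}
\E\|\eps\|^2\le\nu_n,\qquad
0\le B_n:=\MSE_n-R_n-\|g\|^2\le\frac{G^2k}{n-k}.
\label{eq:bounds}
\end{equation}
Expanding $\|g+\eps\|^2$ yields
\begin{equation}
\lMSE_k-(\MSE_n-R_n)=2\langle g,\eps\rangle+\|\eps\|^2-B_n .
\label{eq:identity}
\end{equation}

1) The mean of \eqref{eq:identity} is $\E\|\eps\|^2-B_n$, which lies between
$-4C^2k/(n-k)$ and $\nu_n$ by~\eqref{eq:bounds}.

2) Since $|I|\le3(n-k)$, we have $\|g\|\le2G$, and so
$|\langle g,\eps\rangle|\le4C\|\eps\|$. Therefore the mean absolute value of
\eqref{eq:identity} is at most $8C\sqrt{\nu_n}+\nu_n+4C^2k/(n-k)$. This tends to
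$0$, as $\nu_n\le V(n+1)/(k(n-k))$.

3) Let $J_l=[\frac l{n+1},\frac{l+1}{n+1})$, whose closure contains $t_l$. Let
$s_n$ be the step function that equals $\bar g_i$ on $J_i$ for $i\in I$, and $0$
elsewhere. For fixed $t\in(0,1)$ and large $n$, the value $s_n(t)$ is an average
of values of $g$ at points within $k/n$ of $t$. Hence $s_n\to g$ almost
everywhere, and by bounded convergence
\begin{equation}
\|g\|^2=\frac{n+1}{n-k}\int_0^1s_n^2\dd t\to\int_0^1g^2\dd t .
\label{eq:riemann}
\end{equation}
This step only uses $k/n\to0$. With windows of length one it gives
$\frac1{n-1}\sum_lg_l^2\to\int_0^1g^2\dd t$, so $\MSE_n$ has the same limit.
Finally, $0\le R_n\le\MSE_n-\|g\|^2\to0$. \qed
\end{proof}

The proof of the second statement bounds $\langle g,\eps\rangle$ and $B_n$ for
every realization of the noise. Thus, the limit
$\E|\lMSE_k-(\MSE_n-R_n)|\to0$ remains valid if $\hat f$ is fitted to the same
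data, provided that $|\hat f|\le C$. This case is relevant, since the method
of~\cite{HVH} fits and evaluates the model on one path.

\subsection{Recovering the Original Claims}
\label{sec:recover}

By Example~\ref{ex:alternating}, a bound without $R_n$ requires some regularity.
Bounded variation gives the rate in~\eqref{eq:A}, and Lipschitz continuity also
gives its constant.

\begin{corollary}
\label{cor:rate}
Consider the setup of Theorem~\ref{thm:lmse}.
\begin{enumerate}
\item If $g$ has total variation $\Gamma<\infty$, then
$R_n\le C\Gamma(k-1)/(n-k)$ and
\[
\bigl|\E[\lMSE_k]-\MSE_n\bigr|
\le\max\left\{\nu_n,\frac{(4C^2+C\Gamma)k}{n-k}\right\}.
\]
\item If $g$ is Lipschitz and $|f|,|\hat f|<C$, then for all sufficiently small
$k/n$
\[
\bigl|\E[\lMSE_k]-\MSE_n\bigr|\le\max\left\{\nu_n,\frac{4C^2k}{n-k}\right\}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
By \eqref{eq:bounds} and \eqref{eq:identity}, $\E[\lMSE_k]-\MSE_n$ lies between
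$-R_n-G^2k/(n-k)$ and $\nu_n$. Let $d_i\le4C$ be the difference between the
largest and the smallest sample of $g$ in the $i$-th window. These samples lie
within $d_i/2$ of a common value, so $(n-k)R_n\le\sum_id_i^2/4$.

1) We have $d_i^2/4\le Cd_i$, and $d_i$ is at most the sum of the increments
$|g_{l+1}-g_l|$ inside the window. Each increment occurs in at most $k-1$
windows, so $\sum_id_i\le(k-1)\Gamma$.

2) If $\Lambda$ is a Lipschitz constant, then $d_i\le\Lambda k/n$ and thus
$(n-k)R_n\le\Lambda^2k^2/(2n)$. As $|g|$ attains its supremum, $G<2C$. Hence
$(n-k)R_n\le(4C^2-G^2)k$ once $k/n$ is small enough. \qed
\end{proof}

Claim~\eqref{eq:B} can be kept for all bounded measurable functions if the
equidistant grid has a random offset. The idea of shifting Riemann sums to treat
Lebesgue integrals goes back to Jessen~\cite{Jessen}. The approximation step
below is the usual one in proofs of universal consistency~\cite{Stone}.

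\begin{corollary}
\label{cor:shift}
Let $f,\hat f$ be bounded and measurable, and use the sampling times
$t_l=(l+U)/(n+1)$ with $U$ uniform on $[0,1]$. Suppose that the errors
$\eps_0,\dots,\eps_n$ of the samples are centered and uncorrelated with
variances at most $V$. If $k\to\infty$ and $k/n\to0$, then
$\lMSE_k\to\int_0^1g^2\dd t$ in probability.
\end{corollary}

\begin{proof}
Let $h$ be continuous on $[0,1]$. As $t_l$ still lies in the closure of $J_l$,
the proof of \eqref{eq:riemann} gives $\|h\|\to\|h\|_{L^2}$ for every value of
$U$, and also in mean because $\|h\|\le2\sup|h|$. As $t_l$ is uniform on $J_l$,
Jensen's inequality and \eqref{eq:count} give
$\E\|g-h\|^2\le\frac{n+1}{n-k}\|g-h\|_{L^2}^2$. As before, $\E\|\eps\|^2\to0$.
By the triangle inequality,
\[
\bigl|\|g+\eps\|-\|g\|_{L^2}\bigr|
\le\|\eps\|+\|g-h\|+\bigl|\|h\|-\|h\|_{L^2}\bigr|+\|h-g\|_{L^2}.
\]
The mean of the left-hand side thus has limit superior at most
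$2\|g-h\|_{L^2}$. This can be made arbitrarily small, since continuous functions
are dense in $L^2$. \qed
\end{proof}

\section{Evaluation for Square Waves}
\label{sec:eval}

The residual in Example~\ref{ex:alternating} is very irregular. We now show that
$R_n$ also matters for square waves, which are among the signals in the
experiments of~\cite{HVH}. All quantities can be computed exactly.

Let $g$ alternate between $1$ and $-1$ on $m+1$ intervals of equal length, and
again take $f=g/2$, $\hat f=-g/2$, $C=1$, and $\eps=0$. Suppose that each
interval contains at least $k$ of the times $l/n$, which holds when $k/n$ is
small. Then no window contains two jumps. For each jump and each
$a=1,\dots,k-1$, exactly one window has $a$ samples before the jump and $k-a$
after it. Its variance is $4a(k-a)/k^2$. Summing gives
\[
R_n=\frac{2m(k^2-1)}{3k(n-k)},\qquad \lMSE_k=1+\frac2{n-k}-R_n .
\]
Since $\Gamma=2m$, the bound on $R_n$ in Corollary~\ref{cor:rate} is sharp up to
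a factor of $3$. For $m\ge8$ and $k\ge3$ we get
\[
(n-k)(\MSE-\lMSE_k)\ge\frac{128}{27}k-2>4k .
\]
Thus, for a fixed square wave with eight jumps, \eqref{eq:A} fails for all large
$n$ when $k\to\infty$ and $k/n\to0$, although \eqref{eq:B} holds by
Theorem~\ref{thm:lmse}.

\section{Conclusion}
\label{sec:concl}

For every bounded residual, the local MSE estimates the MSE minus the variance
within the windows. This follows from one counting inequality, applied once to
the noise and once to the residual. The theorem of~\cite{HVH} omits the variance
term and is false without it. Its convergence claim does hold for all Riemann
integrable residuals, including those with finitely many jumps between
continuous pieces, so the motivation for the method remains intact.

Our argument gives convergence and an error bound, but no limit distribution.
Calibrating a drift test to a prescribed asymptotic level calls for a finer
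analysis, such as those in~\cite{HM,WAV}.

\end{document}
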